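# Antipaths, Roots and the Stable Set Polytope of Quasi-Line Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Rebea's conjecture says that non-negativity, clique and clique family inequalities describe the stable set polytope of every quasi-line graph. It was proved by Eisenbrand, Oriolo, Stauffer and Ventura. Their proof combines the structure theory of Chudnovsky and Seymour with an analysis of integer programs defined by circular ones matrices.

We give an elementary, self-contained proof that uses neither. In a smallest counterexample, any two adjacent vertices have nested closed neighborhoods or are joined by an odd antipath. A parity argument turns this into a decomposition of the graph, and exchanges between maximum weight stable sets then identify the facet.

## 1 Introduction

A graph $G=(V,E)$ is *quasi-line* if each neighborhood $N(v)$ is the union of two cliques. Every line graph has this property. The stable set polytope $STAB(G)$, whose vertices are the characteristic vectors of the stable sets, therefore generalizes the matching polytope described by Edmonds [4]. The generalization is a real one: Giles and Trotter [9] found quasi-line graphs with facets that have two different nonzero coefficients.

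### Ben Rebea's Conjecture

Let $\mathcal F$ be a set of $n$ cliques, let $1\le p\le n$ be an integer, and put $r=n \bmod p$. Write $d(v)$ for the number of cliques of $\mathcal F$ that contain $v$. The *clique family inequality* of $\mathcal F$ and $p$ is

$$(p-r-1)\sum_{d(v)=p-1}x(v)+(p-r)\sum_{d(v)\ge p}x(v)\le (p-r)\left\lfloor \frac np\right\rfloor. \tag{1}$$

To check validity, take a stable set with $k$ vertices satisfying $d(v)\ge p-1$, of which $j$ satisfy $d(v)=p-1$. The left-hand side is $(p-r)k-j$, which settles the case $k\le\lfloor n/p\rfloor$. For larger $k$, the bound $pk-j\le n$ shows that it is at most $n-rk\le (p-r)\lfloor n/p\rfloor$.

Oriolo [14] stated the following conjecture and named it after Ben Rebea.

**Conjecture 1.** *For every quasi-line graph $G$, the polytope $STAB(G)$ is the solution set of:*

*(i) $x(v)\ge0$ for all $v\in V$;*

*(ii) $\sum_{v\in K}x(v)\le 1$ for all maximal cliques $K$;*

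*(iii) the inequalities (1) for all sets $\mathcal F$ of maximal cliques and all integers $p$ with $|\mathcal F|>2p\ge4$ and $|\mathcal F| \bmod p\ne0$.*

Eisenbrand, Oriolo, Stauffer and Ventura [5] proved the conjecture. They start from two theorems of Chudnovsky and Seymour [2, 3]. The first says that a connected quasi-line graph is a fuzzy circular interval graph or a composition of fuzzy linear interval strips. The second describes the polytope of such a composition. For the remaining graphs they remove the fuzziness, slice a polytope defined by a circular ones matrix, and analyze the negative cycles of a digraph obtained from Farkas' lemma.

This paper proves the full conjecture without these tools. Section 2 shows that a smallest counterexample has many odd antipaths, and Section 3 derives from them all the structure we need. In Section 4 we treat the circular case by reading the family $\mathcal F$ directly off the vertices of largest coefficient. Section 5 shows that any other smallest counterexample is a line graph, and excludes this too.

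### Related Work

Our use of tight stable sets follows Lovász's proof of Edmonds' theorem [11], and the last step of Section 5 is his argument. The exchange property in Lemma 1(c) underlies the algorithms for claw-free graphs [13]. The edge deletion in Lemma 2 extends the one used for fuzzy pairs in [5]. In the complement, it is a weighted variant of the contraction of an even pair [8, 12].

The chains of Section 3 correspond to the circular interval graphs and linear interval strips of [2]. Their ordering resembles the round orderings of local tournaments [1]. Other decompositions that avoid the Chudnovsky–Seymour theory appear in [7] and, for net-free graphs of stability number at least four, in [16]. Closing a strip with a small gadget, as in Lemma 7, is an established technique [2, 6]. The map $\varphi$ of Section 4 is the greedy successor map for circular-arc graphs [10], and the role of circulant subgraphs in these facets is known from [15, 17]. To our knowledge, the antipath argument of Section 3 and the exchange argument of Section 4 are new.

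### Roots

We write $N[v]=N(v)\cup\{v\}$ and $c(S)=\sum_{v\in S}c(v)$, and we identify an inequality with its positive multiples. Apart from (i), every facet of $STAB(G)$ has the form $wx\le b$ with $w\ge0$ and $b>0$. A *root* of a valid inequality $wx\le b$ is a stable set $S$ with $w(S)=b$. If $b>0$, the inequality is a facet exactly when the characteristic vectors of its roots span $\mathbb R^V$.

**Lemma 1.** *Let $G$ be quasi-line and let $wx\le b$ be a facet of $STAB(G)$ with $b>0$.*

*(a) If $c\in\mathbb R^V$ satisfies $c(S)=\gamma$ for all roots $S$, then $c=(\gamma/b)\,w$.*

*(b) If the facet is not of type (ii), then every clique is missed by some root.*

*(c) If $S,T$ are roots and $P$ is a component of $G[S\triangle T]$, then $P$ is a path or an even cycle, and $S\triangle P$ is a root.*

*Proof.* Part (a) holds because the roots span $\mathbb R^V$. If a clique meets all roots, apply (a) to a maximal clique containing it; this gives (b). For (c), note that $G[S\triangle T]$ is bipartite and has maximum degree at most two. The sets $S\triangle P$ and $T\triangle P$ are stable and their weights add up to $2b$, so both are roots. □

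## 2 From Quasi-Line Graphs to Reduced Graphs

A vertex $v$ *dominates* a vertex $u\ne v$ if $N[u]\subseteq N[v]$. An *antipath* is an induced path of the complement of $G$. It is *odd* if this path has an odd number of edges.

A *counterexample* is a quasi-line graph $G$ together with a facet $wx\le b$ of $STAB(G)$ that is not of type (i), (ii) or (iii). It is *smallest* if $|V|+|E|$ is minimum.

**Lemma 2.** *A smallest counterexample has the following properties.*

*(a) All entries of $w$ are positive, $G$ is connected, and no neighborhood is a clique.*

*(b) If $v$ dominates $u$, then $w(u)<w(v)$.*

*(c) If $u,v$ are adjacent and neither dominates the other, then an odd antipath joins them.*

*Proof.* All three parts use the same reduction. Let $G'$ be a proper quasi-line subgraph of $G$ for which the restriction of $wx\le b$ is a facet. Suppose that the union of two distinct maximal cliques of $G'$ is never a clique of $G$; this is automatic if $G'$ is induced. By minimality, the restriction is of type (ii) or (iii). Extend each of its cliques to a maximal clique of $G$. The extensions are distinct, so we obtain an inequality $w'x\le b$ of the same type for $G$. The coefficients in (1) are non-decreasing in $d(v)$, so $w'\ge w$ on the vertices of $G'$. If $w'\ge w$ on all of $V$, then $w'(S)=b$ for every root $S$. Lemma 1(a) then gives $w'=w$, a contradiction.

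(a) If $w(v)=0$, take $G'=G-v$. Deleting $v$ maps roots to roots, and their images still span, so the reduction applies. Thus $w>0$. For a component $H$ of $G$, the weight $w(S\cap H)$ is the same for all roots $S$, so $H=V$ by Lemma 1(a). Every root is a maximal stable set and hence meets $N[v]$. By Lemma 1(b), $N[v]$ is not a clique.

(b) Some root contains $v$, and replacing $v$ by $u$ keeps it stable. Hence $w(u)\le w(v)$. Suppose that equality holds, and take $G'=G-v$. The linear map that adds $x(v)$ to $x(u)$ and then deletes $x(v)$ is onto and maps roots to roots. So the restriction is a facet. Every maximal clique of $G$ through $u$ contains $v$, so $w'(v)\ge w'(u)\ge w(v)$, and the reduction applies.

(c) Suppose that no odd antipath joins $u$ and $v$, and let $w(u)\le w(v)$. Form $G'$ by deleting all edges between $u$ and the non-empty set $D=N(u)\setminus N[v]$. In $G'$, the vertex $v$ dominates $u$.

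The graph $G'$ is quasi-line. Indeed, only a common neighbor $z$ of $u$ and $v$ can be adjacent in $G'$ to both ends of a deleted edge. The complement of $G[N(z)]$ is bipartite, and $u,v$ are not at odd distance in it. So $N(z)$ splits into two cliques of $G$ with $u$ and $v$ in the same clique. That clique misses $D$, so both are cliques of $G'$.

The inequality remains valid for $G'$, and is therefore a facet. To see this, let $S$ be stable in $G'$ but not in $G$. It contains $u$ and some $y\in D$. If some $t\in S-u$ were adjacent to $v$, then $u,t,y,v$ would be an odd antipath of $G$. So $S-u+v$ is stable in $G$, and $w(S)\le w(S-u+v)\le b$.

Finally, the union of two distinct maximal cliques of $G'$ contains a pair that is non-adjacent in $G'$. If this pair is a deleted edge $uy$, then the clique containing $u$ also contains $v$, and $v,y$ are non-adjacent in $G$. So the reduction applies. □

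Call a connected quasi-line graph *reduced* if no neighborhood is a clique, no two vertices dominate each other, and property (c) holds. By Lemma 2, the graph of a smallest counterexample is reduced.

## 3 Sides and Chains

Throughout this section $G$ is reduced, and weights play no role.

A *splitting* partitions each $N(v)$ into two cliques, the *sides* of $v$. Both are non-empty. A side together with $v$ is a *closed side* of $v$. We say that $v$ *separates* two of its neighbors if they lie in different sides of $v$. For an edge $uv$, let $F(u,v)$ be the side of $u$ that does not contain $v$.

**Lemma 3.** *Fix a splitting, and let $u=y_1,y_2,\dots,y_{2k}=v$ be an odd antipath between adjacent vertices.*

*(a) The odd-numbered vertices lie in $F(u,v)\cup\{u\}$, and the even-numbered ones in $F(v,u)\cup\{v\}$.*

*(b) Suppose that $z$ lies in a clique with all odd-numbered vertices, and also in a clique with all even-numbered vertices. Then $z$ is adjacent to every $y_i$ and separates $u$ and $v$. This applies in particular to every $z\in F(u,v)\cap F(v,u)$.*

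*Proof.* An antipath inside a neighborhood alternates between the two sides. Applying this to $y_3,\dots,y_{2k}$ in $N(u)$ and to $y_1,\dots,y_{2k-2}$ in $N(v)$ gives (a). In (b), $z$ is not on the antipath, because each $y_i$ has a non-neighbor of the other parity. So the whole antipath lies in $N(z)$, where it alternates. □

**Lemma 4.** *For each vertex $v$, the complement of $G[N(v)]$ has exactly one component with more than one vertex.*

*Proof.* There is at least one, since $N(v)$ is not a clique. Suppose that $D$ and $D'$ are two of them. Choose non-adjacent $c_1,c_3\in D$ and non-adjacent $c_2,c_4\in D'$. Then $c_1c_2c_3c_4$ is an induced cycle, whose indices we read modulo 4. Neither of $c_i,c_{i+1}$ dominates the other, so an odd antipath joins them.

Fix a splitting. Moving every vertex of $D'$ to the other side of $v$ gives a second splitting, which differs from the first only at $v$. In one of the two, $v$ does not separate $c_i$ and $c_{i+1}$. By Lemma 3(b),

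$$v\notin F(c_i,c_{i+1})\cap F(c_{i+1},c_i)\quad\text{for all } i.$$

The two sides of $c_i$ are $F(c_i,c_{i-1})$ and $F(c_i,c_{i+1})$. After reversing the cycle if necessary, we have $v\in F(c_1,c_2)$. Going around the cycle, we obtain $v\in F(c_i,c_{i+1})$ for all $i$.

Let $y\notin N[v]$. If $y$ is adjacent to $c_i$, it lies in the side of $c_i$ without $v$, so it is adjacent to $c_{i+1}$. Thus $y$ is adjacent to all or none of the four vertices. The two non-adjacent pairs were arbitrary, so $y$ is adjacent to all or none of $D\cup D'$.

Now take an odd antipath from $c_1$ to $c_2$. Its first vertex $y$ outside $D$ has a non-neighbor in $D$, so $y\notin N[v]$. Hence $y$ is adjacent to neither $c_1$ nor $c_2$. The antipath is therefore $c_1,y,c_2$, which is not odd. □

We can now choose the sides consistently.

**Lemma 5.** *There is a splitting with the following property:*

*(T) among any three vertices of a closed side, at most one separates the other two.*

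*Proof.* The isolated vertices in the complement of $G[N(u)]$ are the vertices that dominate $u$. By Lemma 4, the other neighbors of $u$ split in a unique way into two cliques, the *classes* of $u$.

Let $v$ dominate $u$. The union of the classes of $u$ lies in $N(v)$ and is connected in the complement. So the two classes of $u$ are contained in different classes of $v$. Also, $u$ belongs to a class of $v$, since it does not dominate $v$. We may thus name the classes so that

$$L(u)\cup\{u\}\subseteq L(v),\qquad R(u)\subseteq R(v).$$

We place $v$ with $R(u)$, that is, with the class of $u$ that $v$ separates from $u$. Doing this for all dominating vertices defines a splitting.

We first show that $F(u,v)\cap F(v,u)=\emptyset$ whenever $v$ dominates $u$. Keep the names above, and let $z\in F(v,u)$ be a neighbor of $u$.

- If $z\in R(v)$, then $z$ has a non-neighbor in the clique $L(v)\subseteq N[u]$. So $z$ does not dominate $u$. As $z\notin L(u)$, we have $z\in R(u)$.
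- Otherwise $z$ dominates $v$, and hence $u$. Then $L(v)$, and with it $L(u)\cup\{u\}$, lies in one class of $z$. So $z$ was placed with $R(u)$.

In both cases $z$ and $v$ lie in the same side of $u$, as required.

Now suppose that $x,y,z$ lie in a closed side of $u$, and that each of $x,y$ separates the other two. Then $z\in F(x,y)\cap F(y,x)$. So neither of $x,y$ dominates the other, and there is an odd antipath $Q$ from $x$ to $y$. By Lemma 3(b), $Q\subseteq N(z)$ and $z$ separates $x$ and $y$. Thus each of $x,y,z$ separates the other two, and each pair is joined by an odd antipath. In particular $u\notin\{x,y,z\}$.

The vertex $u$ separates no two of $x,y,z$. By symmetry we may assume $u\in F(x,y)$. Lemma 3(b) gives $u\notin F(y,x)$, so $u\in F(y,z)$. In the same way $u\in F(z,x)$. The odd-numbered vertices of $Q$ lie in the clique $F(x,y)\cup\{x\}$. The even-numbered ones lie in the side of $z$ containing $y$, which is $F(z,x)$. Both cliques contain $u$, so $u$ separates $x$ and $y$ by Lemma 3(b). This is a contradiction. □

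From now on we use such a splitting. An edge $uv$ is a *link* if every common neighbor of $u$ and $v$ lies in $F(u,v)\cup F(v,u)$. Equivalently, $v$ separates $u$ from every other vertex in the side of $u$ that contains $v$. By (T), each side of $u$ contains at most one vertex linked to $u$.

**Lemma 6.** *Let $uv$ be an edge. Let $M$ be the set of vertices of $F(v,u)$ that lie in the same side of $u$ as $v$, and suppose $M\neq\emptyset$.*

*(a) No vertex of $M$ separates $u$ and $v$.*

*(b) Either $v$ is linked to a vertex of $M$, or $M=F(v,u)$ and $v$ is linked to no vertex of this side.*

*Proof.* For $y\in M$, the vertices $u,v,y$ lie in a closed side of $u$, and $v$ separates the other two. So (a) follows from (T).

Part (b) is clear if $M=F(v,u)$, so assume otherwise. For distinct $y,z\in F(v,u)$, write $y\to z$ if $y$ separates $v$ and $z$. By (T), $y\to z$ excludes $z\to y$.

If $y\in M$ and $z\in F(v,u)\setminus M$, then $y\to z$. Otherwise $u,v,z$ would lie in one side of $y$, by (a), and each of $u,v$ would separate the other two.

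Fix such a $z$, and let $y_1,y_2\in M$ be distinct. By (T), one of them, say $y_1$, does not separate the other from $z$. Since $y_1\to z$, this gives $y_1\to y_2$. So $\to$ is a tournament on $M$. It has no directed triangle, because each vertex of such a triangle would separate the other two. Hence it has a source $y$. Then $y$ separates $v$ from all other vertices of $F(v,u)$, and $vy$ is a link. □

The links form a spanning subgraph whose components are cycles and paths, possibly single vertices. We call these components *chains*. Let $H$ be a chain with vertices $v_1,\dots,v_m$ in order, where indices are read modulo $m$ if $H$ is a cycle. Name the sides $N^+(v_i)$ and $N^-(v_i)$ so that $v_{i+1}\in N^+(v_i)$ and $v_i\in N^-(v_{i+1})$ for each link. The definition of a link gives

$$N^+(v_i)\subseteq\{v_{i+1}\}\cup N^+(v_{i+1}). \tag{2}$$

A graph is *round* if its vertices can be ordered cyclically so that the following holds. Each $N(v)$ is partitioned into a clique $N^+(v)$ of consecutive vertices immediately after $v$ and a clique $N^-(v)$ of consecutive vertices immediately before $v$, and

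$$u\in N^+(v)\iff v\in N^-(u). \tag{3}$$

Round graphs are circular interval graphs in the sense of [2], but we use only the definition.

**Theorem 1.** *Let $H$ be a chain of a reduced graph $G$. Then (3) holds for all $u,v\in H$. If $H$ is a cycle or contains every vertex, then $G$ is round. If $H$ is a path, put $A=N^-(v_1)$ and $B=N^+(v_m)$. Then $H$ has an initial segment $X\ni v_1$ and a final segment $Z\ni v_m$ such that:*

*(a) $N^+(v_i)=\{v_{i+1},\dots,v_m\}\cup B$ if $v_i\in Z$, and otherwise $N^+(v_i)=\{v_{i+1},\dots,v_j\}$ for some $j\le m$;*

*(b) $N^-(v_i)=A\cup\{v_1,\dots,v_{i-1}\}$ if $v_i\in X$, and otherwise $N^-(v_i)=\{v_j,\dots,v_{i-1}\}$ for some $j\ge1$;*

*(c) either $A$ and $B$ are disjoint from $H$, or $A\cap H=Z$ and $B\cap H=X$.*

*Proof.* Fix a vertex $v_i$ that has a successor on $H$. By (2), the following holds for $j=i+1$:

$$v_i\in N^-(v_j),\qquad \{v_{i+1},\dots,v_j\}\subseteq N^+(v_i)\subseteq\{v_{i+1},\dots,v_j\}\cup N^+(v_j). \tag{4}$$

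Suppose that (4) holds for some $j$. If $N^+(v_i)=\{v_{i+1},\dots,v_j\}$, we stop. Otherwise Lemma 6 applies to the edge $v_iv_j$, with $M=N^+(v_i)\cap N^+(v_j)$. If $v_j$ has a successor, then $v_{j+1}\in M$ and $v_{j+1}$ does not separate $v_i$ and $v_j$. Together with (2), this gives (4) for $j+1$. If $v_j$ is the last vertex of a path, then $M=B$, and we stop with $N^+(v_i)=\{v_{i+1},\dots,v_m\}\cup B$. The same argument applies in the opposite direction.

On a cycle, the process stops before it returns to $v_i$. So all neighbors of $v_i$ lie in $H$ and (3) holds. As $G$ is connected, it is round.

On a path, the process shows for $i<j$ that $v_j\in N^+(v_i)$ if and only if $v_i\in N^-(v_j)$. Since the sides partition each neighborhood, (3) follows. Let $Z$ consist of the $v_i$ with $N^+(v_i)\not\subseteq\{v_{i+1},\dots,v_m\}$. It contains $v_m$, and by (2) it is a final segment. This proves (a), and (b) is symmetric.

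By (3) and (a), a vertex $v\in H$ lies in $A$ exactly when $v\in Z$ and $v_1\in B$. Likewise, it lies in $B$ exactly when $v\in X$ and $v_m\in A$. This gives (c). If $H$ contains every vertex, then $A=Z$ and $B=X$, so $G$ is round with the cyclic order $v_1,\dots,v_m$. □

## 4 The Facets of STAB(G) for Round Graphs

**Theorem 2.** *Let $G$ be round, and let $wx\le b$ be a facet of $STAB(G)$ that has $w>0$ and is not of type (ii). Then it is of type (iii). If, in addition, there are vertices $f,f'$ with $N^+(f)=\{f'\}$ and $N^-(f')=\{f\}$, then $w$ is constant.*

*Proof.* Scale $w$ so that its largest entry is 1, and put $U=\{v: w(v)=1\}$.

*The family.* For $u\in U$, let $K(u)=\{u\}\cup N^+(u)$. Let $\varphi(u)$ be the first vertex of $U$ that we meet on moving forward after leaving $K(u)$. Let $I(u)$ be the arc from $u$ up to but excluding $\varphi(u)$; it is the whole circle if $\varphi(u)=u$. Choose a cycle $C$ of the map $\varphi:U\to U$ and put $n=|C|$. Our family $\mathcal F$ consists of the cliques $K(u)$ with $u\in C$, and $d(v)$ counts the $u\in C$ with $v\in K(u)$.

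Laid end to end, the arcs $I(u)$ with $u\in C$ wind around the circle some number $p$ of times. So every vertex lies in exactly $p$ of them. If $v\in I(u)\setminus K(u)$, then $v\notin U$ and $\varphi(u)$ is the first vertex of $U$ after $v$. Since $\varphi$ is injective on $C$, this happens for at most one $u\in C$. Hence

$$d(v)=p\ \text{ for } v\in U,\qquad d(v)\in\{p-1,p\}\ \text{ for all } v. \tag{5}$$

*Claim. We have $p\ge2$, and every root that misses a clique of $\mathcal F$ is contained in $U$.*

Such roots exist by Lemma 1(b). Let $S_0$ be one. Among the roots $S$ that miss a clique of $\mathcal F$ and satisfy $S\setminus U=S_0\setminus U$, choose one with $|S\cap C|$ maximum. Say that $S$ misses $K(u)$, where $u=\varphi(t)$ and $t\in C$.

All neighbors of $u$ in $S$ lie in the clique $N^-(u)$. Since $w(u)=1$ and $S$ has maximum weight, there is exactly one such neighbor $s$, it belongs to $U$, and $S'=S-s+u$ is a root. Now $u\notin N^+(t)$, so $t\notin N^-(u)$, and therefore $N^-(u)\subseteq I(t)\setminus\{t\}$. As $s\in U$, it follows that $s\in K(t)\setminus\{t\}$. In particular $t\ne u$, and $S'$ misses $K(t)$.

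By the choice of $S$, we have $s\in C$. So $s$ lies in both $K(s)$ and $K(t)$, and $p=d(s)\ge2$. We can repeat the step with $S'$ and $K(t)$, and so pass through all of $C$. The part of the root outside $U$ never changes. Hence $S_0\setminus U$ misses every clique of $\mathcal F$, and by (5) it is empty. This proves the claim.

*The inequality.* By the claim, $b$ is an integer, and a root $S$ that misses some $K\in\mathcal F$ satisfies $|S|=b$ and $d(S)=pb<n$. Put $r=n-pb\ge1$.

Every other root $T$ meets all cliques of $\mathcal F$. Thus $d(T)=n>pb$, and $|T|\ge b+1$ by (5). Suppose that $|T|\ge b+2$. Then at least two components of $G[S\triangle T]$ are paths with one more vertex in $T$ than in $S$. One of them, say $P$, avoids the single vertex of $T\cap K$. The root $S\triangle P$ misses $K$ and has $b+1$ vertices, which is impossible. So $|T|=b+1$.

Both kinds of roots therefore satisfy $d(S)-r|S|=(p-r)b$. Lemma 1(a) yields

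$$d(v)-r=(p-r)\,w(v)\quad\text{for all } v. \tag{6}$$

Let $c_0,\dots,c_{n-1}$ be the vertices of $C$ in their order on the circle. By (3), $c_j\in K(c_i)$ exactly when $c_i$ lies in the arc $N^-(c_j)\cup\{c_j\}$. This arc contains $d(c_j)=p$ vertices of $C$. Hence $K(c_i)\cap C=\{c_i,\dots,c_{i+p-1}\}$, and two vertices of $C$ are adjacent exactly when their indices have cyclic distance less than $p$. Taking every $p$-th vertex gives a stable set of weight $\lfloor n/p\rfloor$, so $\lfloor n/p\rfloor\le b$. Thus $b=\lfloor n/p\rfloor$ and $r=n\bmod p\ne0$. By (5) and (6), the facet is the inequality (1) of $\mathcal F$ and $p$.

*The conditions in (iii).* Suppose that $b=1$. Then any $u\in U$ is adjacent to all other vertices, so $V=K(u)\cup N^-(u)$. A root is either a single vertex of $U$, or consists of one vertex of $K(u)\setminus U$ and one of $N^-(u)\setminus U$. The difference of the characteristic vectors of these two sets vanishes on all roots, so both sets are empty by Lemma 1(a). Then $U=V$ and $G$ is complete, contrary to Lemma 1(b). Hence $b\ge2$ and $n>2p\ge4$.

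For $1\le j\le n/2$, the set $K(c_i)\cup K(c_{i+j})$ contains the non-adjacent vertices $c_i$ and $c_{i+\max(j,p)}$. So the cliques of $\mathcal F$ extend to $n$ distinct maximal cliques. The extension lowers no coefficient of (1), and by Lemma 1(a) it leaves the facet unchanged. The facet is thus of type (iii).

Finally, let $f,f'$ be as in the statement. Since $p\ge2$, we have $c_{i+1}\in N^+(c_i)$ for all $i$. If $f'$ lay strictly between $c_i$ and $c_{i+1}$, then $c_i=f$, and $N^+(f)$ would contain both $f'$ and $c_{i+1}$. So $f'\in C$ and $p=d(f')\le2$. Then $r=1$, and (6) reads $w(v)=d(v)-1$. By (5) and $w>0$, all entries of $w$ equal 1. □

## 5 The Proof of Ben Rebea's Conjecture

Suppose that the conjecture fails, and let $G$ with $wx\le b$ be a smallest counterexample. By Lemma 2 and Theorem 2, $G$ is reduced but not round. By Theorem 1, every chain is a path that omits some vertex of $G$. We next close such a path into a round graph and apply Theorem 2 again.

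**Lemma 7.** *In a smallest counterexample, $w$ is constant on each chain.*

*Proof.* Let $H$ be a chain with at least two vertices, and let $A,B,X,Z$ be as in Theorem 1. Both $X\cup A$ and $Z\cup B$ are closed sides, hence cliques. The *type* of a stable set $P\subseteq H$ is $(|P\cap X|,|P\cap Z|)$. The *trace* of a root $S$ is $S\cap H$. Since $w>0$ and $H\ne V$, Lemma 1(a) shows that

$$\text{no nonzero } c\in\mathbb R^H \text{ takes the same value on all traces.} \tag{7}$$

For $i,j\in\{0,1\}$, let $g_{ij}$ be the largest weight of a stable set $P\subseteq H$ with $|P\cap X|\le i$ and $|P\cap Z|\le j$. The type of $P$ determines its neighbors outside $H$. Hence a trace of type $(i,j)$ has weight $g_{ij}$.

Take a root that misses $X\cup A$. Its trace has some type $(0,j)$. It can be replaced by any set counted in $g_{1j}$, so $g_{0j}=g_{1j}$. Likewise, a root that misses $Z\cup B$ has a trace of some type $(i,0)$, and $g_{i0}=g_{i1}$. Thus the three values other than $g_{1-i,1-j}$ equal a common number $\gamma$. By (7), some trace has type $(1-i,1-j)$ and weight different from $\gamma$. Since $g_{01}$ and $g_{10}$ lie between $g_{00}$ and $g_{11}$, we must have $i=j$. So there is a $\lambda>0$ for which one of the following holds.

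1. We have $i=j=0$, $g_{00}=g_{01}=g_{10}=\gamma$ and $g_{11}=\gamma+\lambda$. There are traces of types $(0,0)$ and $(1,1)$.
2. We have $i=j=1$, $g_{01}=g_{10}=g_{11}=\gamma$ and $g_{00}=\gamma-\lambda$. There are traces of types $(0,1)$ and $(1,0)$.

If $Z\subseteq A$, then $j=0$ and we are in the first case. But then $X$ and $Z$ are disjoint subsets of the clique $X\cup A$, so type $(1,1)$ cannot occur. By Theorem 1(c), $A$ and $B$ are therefore disjoint from $H$.

Put $k=2$ in the first case and $k=3$ in the second. Form $G^\circ$ from $G[H]$ by adding a path $f_1\dots f_k$, joining $f_1$ to all of $Z$ and joining $f_k$ to all of $X$. By Theorem 1, $G^\circ$ is round with the cyclic order $v_1,\dots,v_m,f_1,\dots,f_k$. It has $N^+(f_1)=\{f_2\}$ and $N^-(f_2)=\{f_1\}$. Let $w^\circ$ agree with $w$ on $H$ and equal $\lambda$ on the new vertices.

The best extension of a stable set of $H$ by new vertices gains $\lambda$, with one exception in each case. In the first case it gains $0$ for type $(1,1)$, and in the second it gains $2\lambda$ for type $(0,0)$. So $w^\circ x\le\gamma+\lambda$ is valid for $STAB(G^\circ)$, and every trace extends to one of its roots.

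We show that these roots span. Let $c$ vanish on all of them. In the first case, a trace of type $(0,0)$ extends by either $f_1$ or $f_2$. In the second, a trace of type $(1,0)$ extends by either $f_1$ or $f_2$, and one of type $(0,1)$ by either $f_2$ or $f_3$. So $c$ is constant on the new vertices, and some $c-\mu w^\circ$ is zero there. This vector takes the same value on all traces, so it is zero by (7). Evaluating $c=\mu w^\circ$ on a root gives $\mu=0$.

Hence $w^\circ x\le\gamma+\lambda$ is a facet. It is of type (ii) or Theorem 2 applies, and in both cases $w^\circ$ is constant. □

**Lemma 8.** *In a smallest counterexample, every closed side is a closed side of each of its vertices.*

*Proof.* We first show that for every link $uv$, the side of $v$ containing $u$ is $\{u\}$. Otherwise, in some chain traversed in a suitable direction, there is a smallest $i$ with $N^-(v_{i+1})\ne\{v_i\}$. We use Theorem 1(b). If $i=1$, then $N^-(v_2)\supseteq A=N^-(v_1)$. If $i>1$, then $N^-(v_{i+1})\supseteq\{v_{i-1}\}=N^-(v_i)$. Together with (2), this shows that $v_{i+1}$ dominates $v_i$, contrary to Lemma 2(b) and Lemma 7.

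Next we show that the set $M$ of Lemma 6 is empty for every edge $uv$. Suppose that it is not. If $v$ were linked to some $y\in M$, then $u$ and $v$ would lie in one side of $y$, which we have just excluded. So $M=F(v,u)$. Take any $y\in F(v,u)$. By Lemma 6(a), the corresponding set for the edge $yv$ contains $u$. By the same argument it equals $F(v,y)$, so $y$ is adjacent to all of the other side of $v$. Thus $N(v)$ is a clique, a contradiction.

Consequently, the closed side of $u$ containing $v$ is a subset of the closed side of $v$ containing $u$. By symmetry the two are equal. □

It remains to deal with a line graph, which we do by the argument of Lovász [11].

**Theorem 3.** *For every quasi-line graph $G$, the inequalities (i), (ii) and (iii) describe $STAB(G)$.*

*Proof.* Take a smallest counterexample, let $\mathcal F$ be its set of closed sides, and put $n=|\mathcal F|$. By Lemma 8, each vertex lies in exactly two members of $\mathcal F$. Regard it as an edge joining them. This gives a connected graph $\Gamma$ with node set $\mathcal F$ whose line graph is $G$. The roots are maximal matchings of $\Gamma$, and by Lemma 1(b) every node is missed by some root.

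Suppose that a root $S$ misses two nodes $K$ and $K'$. Choose $S,K,K'$ so that the distance between $K$ and $K'$ is minimum. They are not adjacent, since $S$ is maximal. Let $L$ be an inner node of a shortest path between them, and let $T$ be a root missing $L$. By minimality, $S$ covers $L$. So the component of $S\triangle T$ at $L$ is a path $P$ that starts at $L$. The nodes $K$ and $K'$ can lie on $P$ only as its other end, so we may assume that $P$ avoids $K$. Then the root $S\triangle P$ misses $K$ and $L$, contrary to minimality.

Thus every root misses at most one node, and some root misses exactly one. It follows that $n$ is odd and that all roots have $(n-1)/2$ elements. By Lemma 1(a), the facet is

$$\sum_{v\in V}x(v)\le\frac{n-1}{2}.$$

This is the inequality (1) of $\mathcal F$ and $p=2$. It is not a clique inequality, so $n\ge5$. Since $w$ is constant, Lemma 2(b) shows that no vertex dominates another. A vertex that could be added to a closed side of $v$ would dominate $v$, so the members of $\mathcal F$ are maximal cliques. The facet is therefore of type (iii), a contradiction. □
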